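# Estimating high frequency moments of data streams from a single order statistic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bhuvanagiri, Ganguly, Kesh and Saha [6] on estimating the frequency moment $F_k$, $k>2$, in one pass over a stream of insertions and deletions. The algorithm is given a bound $n$ on the number of nonzero frequencies and a bound $m\ge n$ on the sum of their absolute values. For $0<\epsilon\le 1$, it has relative error at most $\epsilon$ with probability at least $2/3$. It uses $O(k^2\epsilon^{-2-4/k}n^{1-2/k}\log^2 n\log m)$ bits, plus $O(\log N)$ bits to hash a domain of size $N$. The algorithm keeps one CountSketch of a randomly scaled stream and computes its answer from one order statistic. The analysis uses pairwise independent hashing and treats large and small frequencies alike.

## 1 Introduction

Frequency moments measure how unevenly a data stream is spread over its items. Estimating them with far less memory than the frequencies would occupy is one of the basic problems of stream processing.

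A stream is a sequence of updates $(i,v)$, fixed in advance, with $i\in\mathcal D=\{0,\dots,N-1\}$ and $v$ an integer of either sign. The frequency $f_i$ is the sum of the updates to $i$, and $F_k=\sum_i|f_i|^k$. We are given $k>2$, $0<\epsilon\le1$ and integers $2\le n\le m$ such that, at the end of the stream, at most $n$ frequencies are nonzero and $\sum_i|f_i|\le m$. After one pass we must return $\hat F_k$ with $\Pr\{|\hat F_k-F_k|\le\epsilon F_k\}\ge 2/3$.

The problem is due to Alon, Matias and Szegedy [1]. Up to logarithmic factors, space $n^{1-2/k}$ is necessary [4, 9], and Indyk and Woodruff [14] first showed that it suffices. Bhuvanagiri, Ganguly, Kesh and Saha [6, Theorem 5.2] simplified their method and obtained the bound

$$O\Big(\frac{k^2}{\epsilon^{2+4/k}}\,n^{1-2/k}\,(\log^2m)(\log m+\log n)\Big)\ \text{bits}.\tag{1.1}$$

Their proof uses a hierarchy of subsampled sketches, an estimate of the residual second moment, frequency groups with margins, and a pseudo-random generator.

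Several simplifications have followed. Braverman and Ostrovsky [7] keep the hierarchy but replace the groups by a recursion. Andoni [2] gives a very short argument for a constant-factor approximation, using independent exponential scaling. Making that argument $\epsilon$-accurate by direct repetition costs a factor $\epsilon^{-4}$, which is more than (1.1) allows. Woodruff, Xie and Zhou [18] avoid this cost by telescoping over a hierarchy of accuracies. Their algorithm and that of Ganguly [13] improve on (1.1) in the dependence on $\epsilon$, which we do not attempt.

The closest work, and the simplest proof we know of a bound of the form (1.1), is the precision sampling of Andoni, Krauthgamer and Onak [3]. They scale the frequencies by pairwise independent weights and keep one CountSketch of the result. We take this design from them, together with the way the noise of the sketch is bounded. Most of their proof concerns the recovery of $F_k$ from the sketch. Each weight is a maximum of many random variables, whose fractional moments must be bounded. A second sketch, for $F_2$, sets the scale. The estimator is the conditional expectation of a randomized one, and additive and multiplicative errors are followed through separate cases.

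In this paper, we replace that recovery step. With $u_i$ uniform on a grid in $(0,1]$ and $r=\Theta(\epsilon^{-2})$, our estimate is

$$r\times\Big(\text{the $r$th largest of the numbers }\ \frac{|\hat f_i|^k}{j+u_i},\quad i\in\mathcal D,\ j=0,1,2,\dots\Big),$$

where $\hat f_i$ is the frequency read from the sketch. This rule needs no threshold, and hence no second sketch. It also separates the two sources of error. The noise of the sketch is handled by the deterministic fact that an order statistic moves no further than its entries do. The sampling error is then analyzed on the exact frequencies, by one second-moment calculation.

The result is (1.1) with an absolute constant, for all $k>2$ and $0<\epsilon\le 1$. For fixed $k$ we save a logarithm, as [3] does. We also count an additive $O(\log N)$ bits for one hash function on $\mathcal D$. The algorithm of [6] uses such a function too, although (1.1) does not display $N$. Section 5 reduces this term to an unavoidable $O(\log\log N)$.

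The estimator has familiar ancestors. Inverting the $r$th smallest hash value, and analyzing it by counting at two thresholds, is the distinct elements method of [5]. Priority sampling [12] extends that method to weighted items, but its analysis under pairwise independence is considerably more involved [17]. Reading the largest scaled entries from a CountSketch is used for $\ell_p$ sampling in [3, 11, 15]. Our quotients are those of a divisor method of apportionment with random shifts; see [8]. We have not seen their order statistic used to estimate moments, and this use is the contribution of the paper.

Section 2 reviews CountSketch. Section 3 defines the estimator and Section 4 analyzes it. Section 5 counts the space, and Section 6 concludes.

## 2 Preliminaries

All hash functions below are pairwise independent with uniform values, and are chosen independently of one another. When $R$ is a power of two, such a function from $\mathcal D$ to a set of size $R$ can be stored in $O(\log N+\log R)$ bits: keep $\log_2R$ bits of a random affine map over a large enough field of characteristic two.

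A CountSketch [10] of a vector $g\in\mathbb Z^{\mathcal D}$ has $s$ tables of $B$ counters each. We take $s$ to be the least odd integer that is at least $8\ln(20N)$. Each table has its own hash functions $h:\mathcal D\to\{1,\dots,B\}$ and $\xi:\mathcal D\to\{-1,1\}$, and its counter $b$ holds $T_b=\sum_{i:h(i)=b}\xi(i)g_i$. The estimate $\hat g_i$ is the median of $\xi(i)T_{h(i)}$ over the tables. We need only the basic guarantee, and include its standard proof.

**Theorem 2.1** ([10]). *For fixed $g$, with probability at least $19/20$, $\max_i|\hat g_i-g_i|\le2\|g\|_2/\sqrt B$.*

*Proof.* The error of one table on item $i$ is $\xi(i)\sum_{l\ne i,\ h(l)=h(i)}\xi(l)g_l$. The cross terms of its square have mean zero, so its second moment is at most $\|g\|_2^2/B$. Its absolute value therefore exceeds $2\|g\|_2/\sqrt B$ with probability at most $1/4$. By Hoeffding's inequality, this happens in at least half of the tables with probability at most $e^{-s/8}\le 1/(20N)$. Take a union bound over $i$. □

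## 3 Estimator for $F_k$

**3.1 Data structure and algorithm.** Put

$$\eta=\frac\epsilon3,\qquad r=\Big\lceil\frac{40}{\eta^2}\Big\rceil,\qquad\lambda=\min\Big\{\frac k{k-2},\ 2+\ln n\Big\}.$$

Let $P$ and $B$ be the least powers of two such that

$$P\ge n,\qquad B\ge160\,\lambda\,(k/\eta)^2\,(2r)^{2/k}\,n^{1-2/k}.$$

A hash function assigns to each item a *shift* $u_i\in\{1/P,2/P,\dots,1\}$. The *weight* of the item is $w_i=\lceil u_i^{-1/k}\rceil$. Any integer between $u_i^{-1/k}$ and $2u_i^{-1/k}$ would serve equally well.

The data structure is a CountSketch, with $B$ counters per table, of the vector $g_i=w_if_i$. Thus an update $(i,v)$ is passed to the sketch as $(i,w_iv)$.

The *scores* of a vector $x\in\mathbb R^{\mathcal D}$ are the numbers

$$\frac{|x_i|}{(j+u_i)^{1/k}},\qquad i\in\mathcal D,\quad j=0,1,2,\dots$$

Let $Q(x)$ be the $r$th largest score, counted with multiplicity. The scores of an item are nonincreasing in $j$, so only those with $j<r$ are needed to find it. At the end of the stream we set $\hat f_i=\hat g_i/w_i$ and return

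$$\hat F_k=r\,Q(\hat f)^k.\tag{3.1}$$

**3.2 Discussion.** Let each item with $f_i\ne0$ mark the points $(j+u_i)/|f_i|^k$, $j\ge0$, on the positive half-line. These form a randomly shifted arithmetic progression with $|f_i|^k$ points per unit length. All the progressions together have $F_k$ points per unit length, so the $r$th point from the left should be near $r/F_k$. That point is $Q(f)^{-k}$, which explains (3.1).

The terms with $j\ge1$ take care of large frequencies. An item that carries a tenth of $F_k$ simply supplies about a tenth of the first $r$ points. These terms never enter the sketch, and they are less sensitive to an error in $f_i$ than the term with $j=0$. The weight $w_i$ is chosen to offset the sensitivity of that first term.

## 4 Analysis

If $f=0$, then the sketch is zero and so is the output. Assume from now on that $F_k>0$. We first compare $Q(\hat f)$ with $Q(f)$, and then compare $\tilde F_k=r\,Q(f)^k$ with $F_k$.

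**4.1 Accurate retrieval of the order statistic.**

**Lemma 4.1.** *With probability at least $17/20$,*

$$|Q(\hat f)-Q(f)|\le\frac\eta k\Big(\frac{F_k}{2r}\Big)^{1/k}.$$

*Proof.* Let $\Delta=\max_i|\hat g_i-g_i|$. Corresponding scores of $\hat f$ and $f$ differ by at most

$$\frac{|\hat f_i-f_i|}{(j+u_i)^{1/k}}\le\frac{|\hat g_i-g_i|}{w_i\,u_i^{1/k}}\le\Delta.$$

If every entry of a list moves by at most $\Delta$, then so does its $r$th largest entry. Hence $|Q(\hat f)-Q(f)|\le\Delta$.

To bound $\Delta$, note that $\mathsf E[w_i^2]\le 4\cdot\frac1P\sum_{l=1}^P(l/P)^{-2/k}\le4\lambda$. Indeed, the average is at most $\int_0^1u^{-2/k}du=k/(k-2)$, and also at most $\sum_{l\le P}1/l\le2+\ln n$. By Hölder's inequality on the nonzero frequencies,

$$\mathsf E\big[\|g\|_2^2\big]\le4\lambda F_2\le4\lambda\,n^{1-2/k}F_k^{2/k}.$$

By Markov's inequality, $\|g\|_2^2$ is at most ten times this bound with probability at least $9/10$. Now fix the shifts and apply Theorem 2.1. Except with total probability $1/10+1/20$,

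$$\Delta^2\le\frac{160\,\lambda\,n^{1-2/k}F_k^{2/k}}B\le\Big(\frac\eta k\Big)^2\Big(\frac{F_k}{2r}\Big)^{2/k}.\qquad\square$$

**4.2 Expectation and variance.**

**Lemma 4.2.** *With probability at least $9/10$, $|\tilde F_k-F_k|\le\eta F_k$.*

*Proof.* For $t\ge1$, let $X_t$ be the number of scores of $f$ that are at least $(F_k/t)^{1/k}$. Put $a_i=t|f_i|^k/F_k$, so that $\sum_ia_i=t$. Item $i$ contributes to $X_t$ the number of integers $j\ge0$ with $j+u_i\le a_i$, which is

$$\lfloor a_i\rfloor+\mathbf 1\big[u_i\le a_i-\lfloor a_i\rfloor\big].$$

This contribution has mean between $a_i-1/P$ and $a_i$, and variance at most $a_i$. It is zero when $f_i=0$. Since $n\le P$ and the shifts are pairwise independent, $|\mathsf E[X_t]-t|\le1$ and $\mathsf{Var}[X_t]\le t$. Therefore

$$\Pr\{|X_t-t|\ge\eta t\}\le\frac{\mathsf E[(X_t-t)^2]}{\eta^2t^2}\le\frac{t+1}{\eta^2t^2}\le\frac2{\eta^2t}.\tag{4.1}$$

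By the definition of $Q$, we have $\tilde F_k\ge(r/t)F_k$ if and only if $X_t\ge r$. For $t=r/(1+\eta)$, this says that $\tilde F_k\ge(1+\eta)F_k$ exactly when $X_t\ge(1+\eta)t$. For $t=r/(1-\eta)$, it says that $\tilde F_k<(1-\eta)F_k$ exactly when $X_t<(1-\eta)t$. By (4.1), these two events have total probability at most

$$\frac{2(1+\eta)}{\eta^2r}+\frac{2(1-\eta)}{\eta^2r}=\frac4{\eta^2r}\le\frac1{10}.\qquad\square$$

**Theorem 4.1.** *For $k>2$, $0<\epsilon\le1$ and a stream with at most $n$ nonzero frequencies, the estimate (3.1) satisfies $\Pr\{|\hat F_k-F_k|\le\epsilon F_k\}\ge3/4$.*

*Proof.* With probability at least $3/4$, the conclusions of both lemmas hold. Lemma 4.2 then gives $Q(f)^k\ge F_k/(2r)$, so Lemma 4.1 gives $|Q(\hat f)-Q(f)|\le(\eta/k)\,Q(f)$. Taking $k$th powers and using Lemma 4.2 again,

$$1-\frac{2\epsilon}3\le(1-\eta)\Big(1-\frac\eta k\Big)^k\le\frac{\hat F_k}{F_k}\le(1+\eta)\Big(1+\frac\eta k\Big)^k\le e^{2\epsilon/3}.\tag{4.2}$$

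Finally, $e^{2\epsilon/3}\le2^\epsilon\le1+\epsilon$. □

## 5 Reducing the domain and counting the space

To make the number of tables independent of $N$, we first hash $\mathcal D$ to a domain whose size $N'$ is the least power of two that is at least $10n^2$. The items of nonzero frequency remain distinct except with probability $\binom n2/N'\le1/20$. When they remain distinct, $F_k$ is unchanged. Run on the hashed stream, the algorithm therefore succeeds with probability at least $3/4-1/20=7/10$, and it has $s=O(\log n)$ tables.

*Counters and hash functions.* The final value of each counter is an integer of absolute value at most $2Pm\le4m^2$. We may thus keep the counters modulo $8m^2+1$, whatever their intermediate values, in $O(sB\log m)$ bits. The hash functions take $O(\log N+s(\log n+\log B))$ bits, and no other randomness is used.

*Computing the output.* We scan the $N'r$ scores with $j<r$ and retain the $r$ largest. It suffices to compute each score to relative error $\epsilon/(100k)$. This changes $\hat F_k$ by a factor between $1-\epsilon/100$ and $e^{\epsilon/100}$, for which (4.2) leaves room because $2/3+1/100<\ln2$. The retained scores take $O(r\log(mk/\epsilon))$ bits. This is $O(B\log m)$, since $\ln(k/\epsilon)\le2k\epsilon^{-4/k}$.

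The total is $O(B\log n\log m+\log N)$ bits, where $B=O(\lambda k^2\epsilon^{-2-4/k}n^{1-2/k})$. This proves the main result.

**Theorem 5.1.** *Let $k>2$, $0<\epsilon\le1$ and $2\le n\le m$ be given. There is a one-pass algorithm which, on any stream over a domain of size $N$ that ends with at most $n$ nonzero frequencies and with $\sum_i|f_i|\le m$, returns $\hat F_k$ such that $\Pr\{|\hat F_k-F_k|\le\epsilon F_k\}\ge2/3$. Including its random bits, it uses*

$$O\Big(\frac{k^2}{\epsilon^{2+4/k}}\;n^{1-2/k}\,\min\Big\{\frac k{k-2},\ \log n\Big\}\log n\,\log m\ +\ \log N\Big)$$

*bits, where the implied constant is absolute.* □

Since $n\le m$, the first term is within the bound (1.1).

*Remark.* Standard fingerprinting lowers the term $\log N$ to $\log\log N$. Before hashing, reduce each identifier modulo a prime drawn uniformly from the first $15n^2\lceil\log_2N\rceil$ primes. The residues have $O(\log n+\log\log N)$ bits. A difference of two distinct identifiers has at most $\log_2N$ prime factors, so some two items of nonzero frequency collide with probability at most $1/30$. The success probability is still at least $7/10-1/30=2/3$.

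No algorithm that stores its own random bits can remove the term altogether. For $\epsilon\le1/3$, an estimate for the stream $(i,1),(i',1)$ decides whether $i=i'$. With private coins, this requires $\Omega(\log\log N)$ bits of communication [16].

## 6 Conclusions

We have derived the bound of [6] for $k>2$ from one CountSketch and two short lemmas. The first says that the sketch barely moves an order statistic. The second says that this order statistic measures the density of a union of randomly shifted arithmetic progressions, and that density is $F_k$.
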